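# Likelihoods of multivariate extreme value distributions by counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenüe and Robert obtained quasi-explicit likelihoods for max-stable models with an absolutely continuous spectral random vector. Their formulas cover max-stable observations, censored exceedances, and maxima recorded with their occurrence partition. We prove all three, in full generality, from one elementary representation: above any positive level, a max-stable vector is the maximum of a Poisson number of independent vectors. The density then follows from a count and the exponential series. We also consider their central limit theorem for the censored likelihood estimator. A bivariate example shows that it is false under the stated conditions. We prove a corrected version, with a necessary and sufficient bias condition, using Lyapunov's theorem in place of tail empirical processes.

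## 1 Introduction

Likelihood methods for multivariate extremes start from the density of a max-stable distribution, or from the limiting densities of exceedances and of block maxima. The main result of Bienvenüe and Robert [2] expresses these densities through one family of one-dimensional integrals (their Propositions 1–3). We refer throughout to the arXiv version dated December 30, 2014.

In [2] the max-stable density is found by differentiating under the integral sign and applying Euler's theorem and Faà di Bruno's formula. This calculation is short, but it presupposes derivatives that absolute continuity of the spectral vector does not guarantee. The law of the exceedances is obtained separately, by reduction to a Pareto mixture, and the result on occurrence times is referred to [9].

A proof without smoothness is given by Dombry, Engelke and Oesting [5, Proposition 2.1]. It rests on the analysis by Dombry and Éyi-Minko [6] of the extremal points of an infinite Poisson point process. Convergence of the occurrence partition is proved in [7, Theorem 1] through convergence of point processes.

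In this paper we truncate first, so that only finitely many vectors are involved. One count then gives the max-stable density and the density with occurrence times, and one of the vectors counted gives the law of the exceedances. We need neither the calculus just described nor point process theory.

The ingredients are classical. Poisson maxima go back to Balkema and Resnick [1]. Counting the vectors that supply the maxima is the idea of Stephenson and Tawn [9], who use it for a fixed sample size and then pass to a limit (see also [10, Section 3]). With a Poisson sample size the count is exact, and it is a finite counterpart of the formula of [6]. The limit computation for exceedances is the usual one, as in [8].

The longest proof in the appendix of [2] concerns the asymptotic normality of the censored likelihood estimator (their Proposition 5). It uses the tail empirical process theory of [4]. That statement cannot be proved as printed, because we give a counterexample. We prove a corrected statement by Cramér's argument [3], applied directly to the score.

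Section 2 states the density formulas, Section 3 treats the estimator, and Section 4 concludes. All proofs are in the appendix.

## 2 Density functions for models with absolutely continuous spectral random vectors

### 2.1 Introduction

Let $\mathbf U$ be a random vector in $\mathbb R^m$ with density $f_{\mathbf U}$ and $\mathbb E[U_j^+]=1$ for every $j$. Let $\mathbf Z$ have the max-stable distribution
$$\Pr(\mathbf Z\le\mathbf z)=\exp(-V(\mathbf z)),\qquad V(\mathbf z)=\mathbb E\Big[\max_j U_j^+/z_j\Big],\qquad \mathbf z\in(0,\infty)^m .$$
Inequalities and maxima of vectors are componentwise, $\mathbf e=(1,\dots,1)$, and $\|\cdot\|$ is the maximum norm. We write $\mathcal P$ for the set of nonempty subsets of $\{1,\dots,m\}$ and $\Pi$ for the set of its partitions. For $B\in\mathcal P$, put
$$\mu(B;\mathbf z)=\int_0^\infty\gamma^{|B|}\int_{\mathbf u_{B^c}\le\gamma\mathbf z_{B^c}}f_{\mathbf U}(\gamma\mathbf z_B,\mathbf u_{B^c})\,d\mathbf u_{B^c}\,d\gamma. \tag{2.1}$$
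The inner integral is $\Pr(\mathbf U_{B^c}\le\gamma\mathbf z_{B^c}\mid\mathbf U_B=\gamma\mathbf z_B)f_{\mathbf U_B}(\gamma\mathbf z_B)$, so this is the function of [2].

The exponent measure $\Lambda(A)=\int_0^\infty\Pr(\mathbf U\in\gamma A)\,d\gamma$ has density $\lambda(\mathbf y)=\int_0^\infty\gamma^mf_{\mathbf U}(\gamma\mathbf y)\,d\gamma$ on $\mathbb R^m$. The tail formula for an expectation and the substitution $\mathbf u_{B^c}=\gamma\mathbf y_{B^c}$ give, respectively,
$$V(\mathbf z)=\Lambda\{\mathbf y\not\le\mathbf z\},\qquad \mu(B;\mathbf z)=\int_{\mathbf y_{B^c}\le\mathbf z_{B^c}}\lambda(\mathbf z_B,\mathbf y_{B^c})\,d\mathbf y_{B^c}. \tag{2.2}$$

### 2.2 The density of a max-stable vector

**Proposition 1** *For $\mathbf z\in(0,\infty)^m$ and $B\in\mathcal P$,*
$$V(\mathbf z)=\sum_{l=1}^m z_l\,\mu(\{l\};\mathbf z),\qquad \mu(B;\cdot)=-\frac{\partial^{|B|}V}{\partial\mathbf z_B},$$
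*and $\mathbf Z$ has density*
$$h(\mathbf z)=\exp\Big(-\sum_{l=1}^m z_l\,\mu(\{l\};\mathbf z)\Big)\sum_{\pi\in\Pi}\prod_{B\in\pi}\mu(B;\mathbf z).$$

The derivative is a weak derivative in general, and a classical one at every point when the functions $\mu(B;\cdot)$ are finite and continuous. This qualification is unavoidable: modifying $f_{\mathbf U}$ on a ray can change $\mu(\{1,\dots,m\};\cdot)$ there without changing $V$.

### 2.3 Limiting densities in the max-domain of attraction

Let $\mathbf Y,\mathbf Y_1,\mathbf Y_2,\dots$ be independent and identically distributed, with asymptotically unit Pareto margins, in the max-domain of attraction of $\mathbf Z$. This means that
$$\lim_{t\to\infty}t\Pr(\mathbf Y\not\le t\mathbf z)=V(\mathbf z),\qquad\mathbf z\in(0,\infty)^m. \tag{2.3}$$

**Censored exceedances**

Let $\mathbf X_t=(\mathbf Y/t)\vee\mathbf e$, and let $\mathbf X_t^*$ be distributed as $\mathbf X_t$ given $\mathbf X_t\ne\mathbf e$. Its values lie in the union $\mathcal A$ of the faces
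$$\mathcal A_B=\{\mathbf x:\mathbf x_B>\mathbf e_B,\ \mathbf x_{B^c}=\mathbf e_{B^c}\},\qquad B\in\mathcal P.$$
Each face carries the measure $d\mathbf x_B$. Put $V_B=\Lambda\{\mathbf y_B>\mathbf e_B,\ \mathbf y_{B^c}\le\mathbf e_{B^c}\}$.

**Proposition 2** *As $t\to\infty$, $\mathbf X^*_t$ converges in distribution to a vector $\mathbf X^*$ with density*
$$f_{\mathbf X^*}(\mathbf x)=\frac{\mu(B;\mathbf x)}{\sum_{l=1}^m\mu(\{l\};\mathbf e)},\qquad\mathbf x\in\mathcal A_B.$$
*The face $\mathcal A_B$ has probability $V_B/V(\mathbf e)$. When this is positive, the conditional density on $\mathcal A_B$ is $\mu(B;\mathbf x)/V_B$.*

**Maxima with their occurrence partition**

Let $\mathbf M_n=\mathbf Y_1\vee\dots\vee\mathbf Y_n$. The partition $\mathbf R_n\in\Pi$ groups together the components whose maxima come from the same observation. Ties are resolved in favour of the earliest observation.

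**Proposition 3** *As $n\to\infty$, $(\mathbf M_n/n,\mathbf R_n)$ converges in distribution to the law on $(0,\infty)^m\times\Pi$ with density*
$$g(\mathbf z,\pi)=\exp(-V(\mathbf z))\prod_{B\in\pi}\mu(B;\mathbf z).$$

## 3 Likelihood inference

### 3.1 Assumptions

Suppose that $f_{\mathbf U}$ depends on a parameter $\theta\in\Theta\subset\mathbb R^p$, with true value $\theta_0$ in the interior of $\Theta$. Put
$$\ell(\theta;\mathbf x)=\log f_{\mathbf X^*}(\theta;\mathbf x),\quad s(\mathbf x)=\nabla_\theta\ell(\theta_0;\mathbf x),\quad I=\mathbb E[s(\mathbf X^*)s(\mathbf X^*)'],\quad v=V(\theta_0;\mathbf e).$$
Functions on $\mathcal A$ are extended by $0$ at $\mathbf e$. The conditions of [2] are as follows.

- $C1$: $\log f_{\mathbf U}$ is three times differentiable in $\theta$ on the positive orthant.
- $C2$: The integral defining $\mu$ may be differentiated twice in $\theta$ under the integral sign.
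- $C3$: For some $\alpha>0$, the conditional distribution functions of $\mathbf X_t^*$ and $\mathbf X^*$ on each face differ by $O(t^{-\alpha})$, uniformly.

They contain no integrability or nonsingularity requirement, although the Taylor expansion in [2] needs both. We make these explicit. The growth bound below is modelled on condition A3 of [5].

- $C4$: On a ball around $\theta_0$, $\ell(\cdot\,;\mathbf x)$ is of class $C^3$, and its derivatives of orders one to three are bounded by $K\|\mathbf x\|^a$ for some $0\le a<1/2$. The functions $s$ and $\nabla^2_\theta\ell(\theta_0;\cdot)$ are continuous almost everywhere on each face, and $I$ is nonsingular.

### 3.2 The censored likelihood estimator

Let $t=n/k$ and $\mathbf X_{i,t}=(\mathbf Y_i/t)\vee\mathbf e$, and define
$$L_n(\theta)=\frac1k\sum_{i=1}^n\ell(\theta;\mathbf X_{i,t}),\qquad b(t)=t\,\mathbb E[s(\mathbf X_t)].$$
The estimator $\hat\theta_k$ solves $\nabla L_n(\theta)=0$. Proposition 5 of [2] asserts that
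$$\sqrt k\,(\hat\theta_k-\theta_0)\xrightarrow{d}\mathcal N\big(0,(vI)^{-1}\big) \tag{3.1}$$
under $C1$–$C3$, whenever $k\to\infty$ and $k=o(n^{2\alpha/(1+2\alpha)})$.

**Proposition 4** *Assume $C4$, and let $k\to\infty$ and $k/n\to0$. There is a consistent sequence $\hat\theta_k$ that solves the likelihood equation with probability tending to one. For any such sequence, (3.1) holds if and only if $\sqrt k\,b(n/k)\to0$.*

The bias condition parallels the one imposed on block maxima in Proposition 6 of [2]. To derive it from a rate of convergence, consider the following condition.

- $C3'$: $\Delta_t(\mathbf y_B):=t\Pr(\mathbf Y_B>t\mathbf y_B)-\Lambda\{\mathbf x:\mathbf x_B>\mathbf y_B\}=O(t^{-\alpha})$, uniformly in $B\in\mathcal P$ and $\mathbf y_B\ge\mathbf e_B$.

Summing over faces shows that $C3'$ follows from $C3$ together with $t\Pr(\mathbf X_t\in\mathcal A_B)=V_B+O(t^{-\alpha})$ for all $B$. The proof in [2] tacitly uses a rate for these face masses.

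**Proposition 5** *Assume $C3'$ and $C4$. Suppose that there are $\mathbb R^p$-valued signed measures $\rho_B$ on $[1,\infty)^B$ and $\delta\in[0,1)$ such that*
$$s(\mathbf x)=\sum_{B\in\mathcal P}\int\mathbb I_{\{\mathbf x_B>\mathbf y_B\}}\,\rho_B(d\mathbf y_B),\qquad \sum_{B\in\mathcal P}\int\frac{|\rho_B|(d\mathbf y_B)}{(\min\mathbf y_B)^{1-\delta}(\max\mathbf y_B)^{\delta}}<\infty .$$
*Then $b(t)=O(t^{-(1-\delta)\alpha})$. In particular, if $\delta=0$, then (3.1) holds whenever $k\to\infty$ and $k=o(n^{2\alpha/(1+2\alpha)})$.*

For a score that is smooth on each closed face, the $\rho_B$ are made of its mixed derivatives and its jumps between faces.

### 3.3 Discussion

Condition $C3$ bears on the distribution within each face, whereas the likelihood also uses the frequencies of the faces. This gap is enough to break (3.1).

**Proposition 6** *There are an identifiable bivariate model and a vector $\mathbf Y$ satisfying (2.3), $C1$, $C2$, $C4$, and $C3$ for every $\alpha>0$, such that $\sqrt k(\hat\theta_k-\theta_0)\to-\infty$ in probability for $k=\lfloor n^{3/4}\rfloor$.*

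Taking $\alpha=2$, this contradicts Proposition 5 of [2].

## 4 Conclusion and discussion

The three likelihood formulas of [2] follow from a single count, with no hypothesis on $\mathbf U$ beyond the existence of a density and the normalization of its margins. Their limit theorem for the censored estimator needs an additional assumption. Under the regularity condition $C4$, Proposition 4 identifies that assumption exactly. We have not revisited the results of [2] on other estimators or on estimated margins.

## 5 Appendix

### 5.1 A counting lemma

Fix $\varepsilon>0$ and put $c=V(\varepsilon\mathbf e)$. Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be independent with density $\lambda/c$ on $\{\mathbf y\not\le\varepsilon\mathbf e\}$. By (2.2),
$$\Pr(\boldsymbol\xi_i\le\mathbf z)=1-V(\mathbf z)/c,\qquad\mathbf z\ge\varepsilon\mathbf e. \tag{5.1}$$
Let $N$ be an independent Poisson variable with mean $c$, and set $\mathbf M=\varepsilon\mathbf e\vee\boldsymbol\xi_1\vee\dots\vee\boldsymbol\xi_N$. Almost surely no two of the $\boldsymbol\xi_i$ agree in any component. Hence on $\{\mathbf M>\varepsilon\mathbf e\}$ the occurrence partition $\mathbf R$ is well defined.

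**Lemma 7** *The vector $\mathbf M$ is distributed as $\mathbf Z\vee\varepsilon\mathbf e$. For $\pi\in\Pi$ and Borel $A\subset(\varepsilon,\infty)^m$,*
$$\Pr(\mathbf M\in A,\ \mathbf R=\pi)=\int_A g(\mathbf z,\pi)\,d\mathbf z .$$

*Proof:* By (5.1), $\Pr(\mathbf M\le\mathbf z)=\mathbb E[(1-V(\mathbf z)/c)^N]=\exp(-V(\mathbf z))$ for $\mathbf z\ge\varepsilon\mathbf e$. This is the first assertion.

Let $\pi=\{B_1,\dots,B_r\}$. Given $N=n\ge r$, there are $n!/(n-r)!$ equally likely choices of the vectors that supply these blocks. Take the choice in which $\boldsymbol\xi_i$ supplies $B_i$, and define $\mathbf z$ by $\mathbf z_{B_i}=(\boldsymbol\xi_i)_{B_i}$. The event is then that $\mathbf z\in A$ and that all $n$ vectors are at most $\mathbf z$.

Hold $\mathbf z$ fixed and integrate out the other coordinates. Each $i\le r$ contributes $\mu(B_i;\mathbf z)/c$ by (2.2), the restriction $\mathbf y\not\le\varepsilon\mathbf e$ being automatic because $\mathbf z>\varepsilon\mathbf e$. Each $i>r$ contributes $1-V(\mathbf z)/c$. By Tonelli's theorem, the required probability is the integral over $A$ of
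$$\sum_{n\ge r}\frac{e^{-c}c^n}{n!}\,\frac{n!}{(n-r)!}\Big(1-\frac{V(\mathbf z)}c\Big)^{n-r}\prod_{B\in\pi}\frac{\mu(B;\mathbf z)}c=e^{-c}\,e^{c-V(\mathbf z)}\prod_{B\in\pi}\mu(B;\mathbf z).\qquad\square$$

### 5.2 Proof of Proposition 1

Summing Lemma 7 over $\pi$ shows that $\mathbf Z$ has density $\sum_\pi g(\cdot,\pi)$ on $(\varepsilon,\infty)^m$ for every $\varepsilon>0$, and hence on $(0,\infty)^m$.

The substitution $u_l=\gamma z_l$ in (2.1) gives
$$z_l\,\mu(\{l\};\mathbf z)=\mathbb E\Big[\frac{U_l^+}{z_l}\,\mathbb I_{\{U_l/z_l=\max_jU_j/z_j\}}\Big].$$
Ties have probability zero, so these terms add up to $V(\mathbf z)$.

Finally, put $\mu(\varnothing;\cdot)=-V$. For $j\notin B$ and $0<x<x'$, (2.2) gives
$$\mu(B;\mathbf z)\big|_{z_j=x'}=\mu(B;\mathbf z)\big|_{z_j=x}+\int_x^{x'}\mu(B\cup\{j\};\mathbf z)\,dz_j .$$
These functions are locally integrable by (2.2). Thus $\partial_j\mu(B;\cdot)=\mu(B\cup\{j\};\cdot)$ weakly, and classically when they are continuous. Adding the elements of $B$ one at a time gives the derivative formula. $\blacksquare$

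### 5.3 Proof of Proposition 2

Given $\mathbf Y\not\le t\varepsilon\mathbf e$, the distribution function of $(\mathbf Y/t)\vee\varepsilon\mathbf e$ at $\mathbf z\ge\varepsilon\mathbf e$ is
$$1-\frac{\Pr(\mathbf Y\not\le t\mathbf z)}{\Pr(\mathbf Y\not\le t\varepsilon\mathbf e)}\longrightarrow1-\frac{V(\mathbf z)}c .$$
By (5.1), this says that
$$\big((\mathbf Y/t)\vee\varepsilon\mathbf e\ \big|\ \mathbf Y\not\le t\varepsilon\mathbf e\big)\xrightarrow{d}\boldsymbol\xi_1\vee\varepsilon\mathbf e. \tag{5.2}$$
Take $\varepsilon=1$, so that $\mathbf X^*=\boldsymbol\xi_1\vee\mathbf e$. Integrating $\lambda/V(\mathbf e)$ over the censored coordinates gives the density $\mu(B;\mathbf x)/V(\mathbf e)$ on $\mathcal A_B$, of total mass $V_B/V(\mathbf e)$. Proposition 1 gives the stated form of $V(\mathbf e)$. $\blacksquare$

### 5.4 Proof of Proposition 3

Let $\varphi$ be continuous with compact support in $(0,\infty)^m\times\Pi$. Choose $\varepsilon$ so that the support lies in $(\varepsilon,\infty)^m\times\Pi$.

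The number of $i\le n$ with $\mathbf Y_i\not\le n\varepsilon\mathbf e$ is binomial with mean tending to $c$, so it converges in law to $N$. Given that it equals $l$, the corresponding vectors $(\mathbf Y_i/n)\vee\varepsilon\mathbf e$ are independent, and each converges as in (5.2).

Now $\varphi(\mathbf M_n/n,\mathbf R_n)$ is a bounded function of these $l$ vectors. This function is continuous wherever no two of them tie at a value above $\varepsilon$, which holds almost surely in the limit. Therefore, by Lemma 7,
$$\mathbb E[\varphi(\mathbf M_n/n,\mathbf R_n)]\longrightarrow\sum_{\pi\in\Pi}\int\varphi(\mathbf z,\pi)\,g(\mathbf z,\pi)\,d\mathbf z .$$
Since $g$ has total mass one by Proposition 1, this is convergence in distribution. $\blacksquare$

### 5.5 Proof of Proposition 4

We first record two facts about moments. Let $\psi$ be continuous almost everywhere on each face, with $|\psi(\mathbf x)|\le K\|\mathbf x\|^q$ for some $0\le q<1$. Then
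$$t\,\mathbb E[\psi(\mathbf X_t)]\longrightarrow v\,\mathbb E[\psi(\mathbf X^*)]. \tag{5.3}$$
For bounded $\psi$ this is (5.2) with $\varepsilon=1/2$, because $\mathbf y\mapsto\psi(\mathbf y\vee\mathbf e)$ is almost surely continuous at the limit. In general, (2.3) gives a constant $K'$ with
$$t\Pr(\|\mathbf X_t\|>u)\le K'/u,\qquad t,u\ge1. \tag{5.4}$$
So truncating $\psi$ at $\|\mathbf x\|\le u$ costs $O(u^{q-1})$, uniformly in $t$.

Next, $\|\mathbf X^*\|$ is unit Pareto under every $\theta$, by (5.1). Hence $\|\mathbf x\|^{2a}f_{\mathbf X^*}(\theta;\mathbf x)$ has a finite integral independent of $\theta$, and by Scheffé's lemma it is $L^1$-continuous in $\theta$. Up to a constant it dominates $\nabla_\theta f_{\mathbf X^*}$ and $\nabla_\theta^2f_{\mathbf X^*}$, which are therefore also $L^1$-continuous. We may thus differentiate $\int f_{\mathbf X^*}=1$ twice and obtain
$$\mathbb E[s(\mathbf X^*)]=0,\qquad\mathbb E[\nabla^2_\theta\ell(\theta_0;\mathbf X^*)]=-I .$$
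In particular $b(t)\to0$.

The vector $\sqrt k\,\nabla L_n(\theta_0)=k^{-1/2}\sum_{i\le n}s(\mathbf X_{i,t})$ is a sum of independent terms. Its mean is $\sqrt k\,b(t)$, and its covariance matrix is
$$t\,\mathbb E[s(\mathbf X_t)s(\mathbf X_t)']-b(t)b(t)'/t\longrightarrow vI .$$
Choose $\eta>0$ with $(2+\eta)a<1$. By (5.3), the Lyapunov sum of order $2+\eta$ is $O(k^{-\eta/2})$. Hence
$$G_n:=\sqrt k\,\big(\nabla L_n(\theta_0)-b(t)\big)\xrightarrow{d}\mathcal N(0,vI).$$

Again by (5.3), $\nabla^2L_n(\theta_0)$ has mean tending to $-vI$ and entries of variance $O(1/k)$. By Markov's inequality, the third derivatives of $L_n$ are $O_{\Pr}(1)$ uniformly on the ball in $C4$. So $\nabla^2L_n=-vI+o_{\Pr}(1)$ uniformly on any ball shrinking to $\theta_0$.

Put $d_n=k^{-1/4}+\|b(t)\|^{1/2}$, so that $\nabla L_n(\theta_0)=o_{\Pr}(d_n)$. Uniformly on $\|\theta-\theta_0\|=d_n$,
$$L_n(\theta)-L_n(\theta_0)=-\tfrac v2(\theta-\theta_0)'I(\theta-\theta_0)+o_{\Pr}(d_n^2).$$
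With probability tending to one this is negative, and $L_n$ has a local maximum within distance $d_n$ of $\theta_0$. This gives a consistent root.

For any consistent root, integrating the Hessian along the segment from $\theta_0$ to $\hat\theta_k$ gives, with probability tending to one,
$$\big(vI+o_{\Pr}(1)\big)\sqrt k\,(\hat\theta_k-\theta_0)=G_n+\sqrt k\,b(t). \tag{5.5}$$
Thus (3.1) holds exactly when the right-hand side has the same limit law as $G_n$, that is, when $\sqrt k\,b(t)\to0$. $\blacksquare$

### 5.6 Proof of Proposition 5

By (5.4) and its limit, both terms of $\Delta_t(\mathbf y_B)$ are $O(1/\max\mathbf y_B)$. This justifies Fubini's theorem. Since $\int s(\mathbf x\vee\mathbf e)\Lambda(d\mathbf x)=v\,\mathbb E[s(\mathbf X^*)]=0$, we get
$$b(t)=\sum_{B\in\mathcal P}\int\Delta_t(\mathbf y_B)\,\rho_B(d\mathbf y_B).$$
With $u=\min\mathbf y_B$, the homogeneity of $\Lambda$ and $C3'$ give
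$$\Delta_t(\mathbf y_B)=u^{-1}\Delta_{tu}(\mathbf y_B/u)=O(t^{-\alpha}/u).$$
Take the geometric mean of this bound and the previous one, with weights $1-\delta$ and $\delta$, and integrate. The result is $b(t)=O(t^{-(1-\delta)\alpha})$. Finally, $\sqrt k\,(n/k)^{-\alpha}\to0$ is equivalent to $k=o(n^{2\alpha/(1+2\alpha)})$, and Proposition 4 applies. $\blacksquare$

### 5.7 Proof of Proposition 6

Let $\Theta=[1/2,2]$ and $\theta_0=1$. Let $W$ have density $\theta w^{\theta-1}$ on $(0,1)$, and let $\mathbf S$ equal $(1,W)$ or $(W,1)$ with equal probabilities. Let $\mathbf U$ be $\mathbf S$ multiplied by an independent exponential variable of mean $v_\theta=2(\theta+1)/(2\theta+1)$. Then $\mathbb E[U_j]=1$, $V(\theta;\mathbf e)=v_\theta$, and on $(0,\infty)^2$
$$f_{\mathbf U}(\mathbf u)=\frac{\theta\,e^{-u_{\max}/v_\theta}}{2v_\theta\,u_{\max}}\Big(\frac{u_{\min}}{u_{\max}}\Big)^{\theta-1},\qquad\lambda(\mathbf y)=\frac{\theta v_\theta}2\,y_{\min}^{\theta-1}\,y_{\max}^{-\theta-2}.$$
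Condition $C1$ is clear. The first three $\theta$-derivatives of $f_{\mathbf U}$ are dominated by a multiple of $u_{\max}^{-1}(u_{\min}/u_{\max})^{-3/4}e^{-u_{\max}/2}$, which gives $C2$.

Write $D=\mathbb I_{\{\mathbf x>\mathbf e\}}$ and $T=\log(x_{\max}/x_{\min})$. By Proposition 2,
$$f_{\mathbf X^*}(\theta;\mathbf x)=\tfrac12\,\theta^D x_{\min}^{\theta-1}x_{\max}^{-\theta-2},\qquad s=D-T.$$
The model is identifiable, since $\Pr(D=1)=\theta/(\theta+1)$. Condition $C4$ holds with $I=1/2$. The likelihood equation has the single root $\sum D_i/\sum T_i$, which is consistent by Proposition 4.

Let $\Gamma$ be unit Pareto and independent of $\mathbf S$, with $\theta=1$. Define $\mathbf Y$ as the mixture
$$\tfrac83\,\Gamma\mathbf S\ \text{ with probability }\tfrac12,\qquad(\Gamma^{1/2},0)\ \text{ and }\ (0,\Gamma^{1/2})\ \text{ with probability }\tfrac14\text{ each}.$$
For large $t$,
$$t\Pr(\mathbf Y\not\le t\mathbf z)=\tfrac43\,\mathbb E\big[\max_jS_j/z_j\big]+O(1/t)=V(\theta_0;\mathbf z)+O(1/t),$$
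so (2.3) holds.

Let $t\ge8/3$. A censored exceedance from the first part of the mixture is distributed as $\Gamma\mathbf S\vee\mathbf e$. This vector has distribution function $1-V(\theta_0;\cdot)/v$, so it has exactly the law of $\mathbf X^*$.

An exceedance from the other two parts has total probability $1/(2t^2)$. It lies on $\mathcal A_{\{1\}}$ or $\mathcal A_{\{2\}}$ and has density $2x^{-3}$ there, which is also the conditional density of $\mathbf X^*$ on that face. Hence the difference in $C3$ is identically zero.

The first part contributes nothing to $b(t)$. On the other two parts $s=-T$, and $T$ has mean $1/2$. Therefore $b(t)=-1/(4t)$. For $k=\lfloor n^{3/4}\rfloor$ this gives $\sqrt k\,b(n/k)\sim-n^{1/8}/4$, and (5.5) shows that $\sqrt k(\hat\theta_k-1)\to-\infty$ in probability. $\blacksquare$
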